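# The Price of Primal Averaging in Distributed Bregman-Distance Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract** We study distributed algorithms in which every agent takes a Bregman step and the agents then average their decision variables. The constraint set is the unit ball of a norm on $\mathbb R^n$, and the subgradient errors have bounded second moments. Let $d$ be the Banach–Mazur distance from the norm to a Euclidean one. For every large horizon $T$, every distance-generating function and every constant step size, the worst-case error on large complete networks is at least of order $\sqrt{d/T}$. For a fixed function that is smooth near the starting point, the bound extends to the usual diminishing step sizes, with a network size independent of $T$. In that setting it rises to $d/\sqrt T$, the rate of the best quadratic function, if the Bregman distance is convex in its second argument. On the $\ell_1$ ball, with constant steps and complete averaging, we show that the best error guaranteed for all network sizes is of order exactly $\min\{1,n^{1/4}/\sqrt T\}$. A single agent achieves $\sqrt{(\log n)/T}$.

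## 1 Introduction

Bregman distances are used in subgradient methods mainly to reduce the dependence on the dimension. On the $\ell_1$ ball, a Euclidean method has error of order $\sqrt{n/T}$ after $T$ steps, while a suitable Bregman distance gives $\sqrt{(\log n)/T}$. The analysis requires only a second-moment bound on the subgradient errors [8]. In centralized online optimization, some Bregman distance is nearly optimal in every geometry [11].

Srivastava, Nedić and Stipanović [12] brought Bregman distances to min-max optimization over a network. Their agents alternate between averaging their decision variables and taking local Bregman steps. The analysis allows an arbitrary norm and errors with bounded second moments, but it requires the Bregman distance to be convex in its second argument. This condition, called separate convexity, recurs in later work on distributed mirror descent [4, 10, 14]. We ask whether the centralized dependence on the dimension can be recovered by a good choice of the distance, with or without this condition.

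We show that it cannot be recovered uniformly in the number of agents, even if all agents have the same cost and average exactly. The obstruction is the Banach–Mazur distance $d$ between the norm and a Euclidean norm. With a constant step size and a large horizon, no distance-generating function has error below order $\sqrt{d/T}$ on large networks. On the $\ell_1$ ball, where $d=\sqrt n$, this holds for every horizon, and polynomially many agents suffice if their errors may be correlated. A regularized $\ell_{3/2}$ function attains this bound up to an absolute constant. For fixed functions that are smooth near the starting point, we also treat diminishing step sizes, and we show that separate convexity replaces $d$ by $d^2$. On the $\ell_1$ ball, the dimension factor in the iteration count is thus at most $\log n$ for one agent, $\sqrt n$ for the best distance on a large network, and $n$ for the best smooth separately convex distance.

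The closest lower bounds that we know are those of Cheng, Levy and Duchi [2], which apply to quadratic distance-generating functions on $\ell_p$ balls. Ours apply to nonquadratic functions and to all norms. Yuan, Zaheer and Reddi [15] described a "curse of primal averaging" in composite optimization, where averaging destroys sparsity. Separate convexity on the whole space is known to force a quadratic function (see [1]), and Lemma 5 below is a quantitative version for a ball. Qiu, Zeng, Mei and Zhang [9] recently pointed out how restrictive the customary conditions are, and proved convergence under a continuity condition on the Hessian instead. Our results limit what any such condition can deliver for primal averaging. They do not apply to methods that average dual variables [5].

The paper is organized as follows. Section 2 describes the algorithm. Section 3 contains the lower bounds for constant step sizes. Section 4 treats diminishing step sizes and separate convexity. Section 5 gives matching upper bounds, and Section 6 concludes.

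**Notation:** We fix a norm $\|\cdot\|$ on $\mathbb R^n$, with closed unit ball $U$ and dual norm $\|\cdot\|_*$. The *Banach–Mazur distance* $d\ge1$ is the least number for which some positive definite matrix $A$ satisfies $\|x\|^2\le\langle Ax,x\rangle\le d^2\|x\|^2$ for all $x$. John's theorem gives $d\le\sqrt n$, and $d=n^{1/p-1/2}$ for the $\ell_p$ norm with $1\le p\le2$ (see [13]). For a positive definite $A$, we write $\|A\|$ for its norm as a map from $\|\cdot\|$ to $\|\cdot\|_*$, which equals $\max_{x\in U}\langle Ax,x\rangle$. We write $\|A^{-1}\|$ for the norm of the inverse map. The Cauchy–Schwarz inequality gives $\|x\|^2\le\|A^{-1}\|\langle Ax,x\rangle$, and hence
$$d^2\le\|A\|\,\|A^{-1}\|.\tag{1}$$

## 2 Problem Formulation

We consider $m$ agents who minimize a common convex function $f$ over $X=U$, and we denote the optimal value by $f^*$. A *distance-generating function* is a continuously differentiable function $\omega:X\to\mathbb R$ that is strongly convex with some parameter $\sigma>0$. Its Bregman distance is
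$$B(y,x)=\omega(y)-\omega(x)-\langle\nabla\omega(x),y-x\rangle .$$
We will use the three-point identity
$$B(z,y)=B(z,x)+B(x,y)+\langle\nabla\omega(x)-\nabla\omega(y),z-x\rangle.\tag{2}$$

The agents start from a common point $x_0$ with $\|x_0\|\le1/2$ and iterate
$$x_{k+1}^i=\operatorname*{argmin}_{y\in X}\big[\chi_k\alpha_k\langle g_k+\varepsilon_k^i,y\rangle+B(y,x_k)\big],\qquad x_{k+1}=\frac1m\sum_{i=1}^mx_{k+1}^i.\tag{3}$$
Here $\alpha_k>0$ is a deterministic step size, $g_k$ is a subgradient of $f$ at $x_k$, and $\varepsilon_k^i$ is the error of agent $i$. The variable $\chi_k\in\{0,1\}$ is determined by the past.

When $\chi_k\equiv1$, iteration (3) is distributed mirror descent on the complete graph. The exact-penalty algorithm (10)–(11) of [12] also takes this form when the costs are equal, the penalty parameters are equal, and all weights are $1/m$. In that case the penalty parameter is absorbed into $\alpha_k$, and $\chi_k$ indicates whether $f(x_k)$ is at least the agents' averaged estimate of the optimal value. *Our lower bounds hold for every rule for choosing $\chi_k$.* They therefore apply to that algorithm, however it updates the value estimates.

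An *instance* consists of a function $f$ and errors satisfying the following normalized form of Assumption 2 of [12].

**Assumption 1** *The subgradients of $f$ have dual norm at most 1. Conditionally on the past, each error $\varepsilon_k^i$ has mean zero and satisfies $\mathbb E\|\varepsilon_k^i\|_*^2\le1$.*

The next condition is Assumption 3 of [12]. We impose it only where stated.

**Assumption 2** *For every $y\in X$, the function $B(y,\cdot)$ is convex.*

We bound from below the quantity
$$\mathrm{err}_T=\min\big\{f(x)-f^*:\ x\in\operatorname{conv}\{x_0,\dots,x_T\}\big\}.$$
This covers the last iterate, the best iterate, and every weighted average of the iterates.

In Sections 3 and 4 we move the origin to $x_0$ and subtract an affine function from $\omega$. Thus
$$x_0=0,\qquad \tfrac12U\subseteq X\subseteq2U,\qquad\omega(0)=0,\qquad\nabla\omega(0)=0,\qquad\omega\ge0.$$
We define
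$$G(v)=\max_{y\in X}\,[\langle v,y\rangle-\omega(y)],$$
and let $\Phi(v)$ be the maximizer. The function $G$ is convex and satisfies $0\le G(v)\le2\|v\|_*$. Its gradient is $\Phi$, which is Lipschitz continuous. We have $\Phi(\nabla\omega(y))=y$ for all $y\in X$, and in particular $\Phi(0)=0$. The local step in (3) is
$$x_{k+1}^i=\Phi\big(\nabla\omega(x_k)-\chi_k\alpha_k(g_k+\varepsilon_k^i)\big).$$

## 3 Constant Step Sizes

We show that every step size fails in one of two ways. Either the iterates move too slowly, or suitable errors prevent them from moving at all.

### 3.1 Slow Progress and Traps

The first lemma allows arbitrary step sizes.

**Lemma 1.** *Let the errors vanish and let $\|g_k\|_*\le\lambda$ for $\ell\le k<T$. Then, for $\ell\le k\le T$,*
$$\omega(x_k)\le10\Big(\|\nabla\omega(x_\ell)\|_*+\lambda\sum_{j=\ell}^{T-1}\alpha_j\Big).$$

*Proof.* Let $\theta_k=\nabla\omega(x_k)$, and let $S$ be the expression in parentheses. All agents take the same step. Hence $\theta_{k+1}=\theta_k-\chi_k\alpha_kg_k-\nu_k$, where $\nu_k$ lies in the normal cone of $X$ at $x_{k+1}$. Since $\frac12U\subseteq X$, we have $\langle\nu_k,x_{k+1}\rangle\ge\frac12\|\nu_k\|_*$. Identity (2) then gives
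$$B(0,x_{k+1})\le B(0,x_k)+2\lambda\alpha_k-\tfrac12\|\nu_k\|_*.$$
Summing and using $B(0,x_\ell)\le2\|\theta_\ell\|_*$, we obtain $\sum_k\|\nu_k\|_*\le4S$. Therefore $\|\theta_k\|_*\le5S$, and by convexity $\omega(x_k)\le\langle\theta_k,x_k\rangle\le10S$. □

For the rest of this section, $\alpha_k=\alpha$ for all $k$.

**Lemma 2.** *Let $0<\lambda\le1$ and $\tau=10\lambda\alpha T$. Then either some linear $f$ with zero errors gives $\mathrm{err}_T\ge\lambda/4$ for every $m$, or*
$$\|\nabla\omega(y)\|_*\le8\tau\qquad\text{for all }y\in\tfrac18U.\tag{4}$$

*Proof.* Suppose that the convex set $\{x\in X:\omega(x)\le\tau\}$ does not contain $\frac14U$. By separation, there is a $g$ with $\|g\|_*=1$ such that $\langle g,x\rangle\ge-1/4$ on this set. For $f(x)=\lambda\langle g,x\rangle$, Lemma 1 confines $x_0,\dots,x_T$ to this set, while $f^*\le-\lambda/2$. This is the first alternative.

Otherwise, for $y\in\frac18U$ and $e\in U$, we have $\tau\ge\omega(y+e/8)\ge\langle\nabla\omega(y),e\rangle/8$, which gives (4). □

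We call a random vector $V$ with finitely many values a *$\lambda$-trap* if
$$\mathbb E\,\Phi(V)=0,\qquad\mathbb E\|V\|_*^2\le\alpha^2/4,\qquad\|\mathbb EV\|_*\ge\lambda\alpha.$$

**Lemma 3.** *Let $V$ be a $\lambda$-trap, and let $f(x)=-\langle\mathbb EV,x\rangle/\alpha$.*

*(a) There is a distribution of i.i.d. errors satisfying Assumption 1 such that, for all sufficiently large $m$, we have $\mathrm{err}_T\ge\lambda/4$ with probability at least $9/10$.*

*(b) If $V$ is uniform on a list $v^1,\dots,v^m$, then there are errors for $m$ agents that satisfy Assumption 1, sum to zero in every round, and give $\mathrm{err}_T\ge\lambda/2$ surely.*

*Proof.* The gradient of $f$ has dual norm between $\lambda$ and $1/2$, so $f(0)-f^*\ge\lambda/2$. Let $\varepsilon_k^i=-(V_k^i-\mathbb EV)/\alpha$, where $V_k^i$ is distributed as $V$ and is independent of the past. These errors have mean zero, and Minkowski's inequality bounds their second moments by 1. When $\chi_k=0$ the iterate does not move, and otherwise
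$$x_{k+1}=\frac1m\sum_{i=1}^m\Phi\big(\nabla\omega(x_k)+V_k^i\big).$$

For (a), take the $V_k^i$ independent. By continuity, the law of large numbers and induction on $k$, each of $x_1,\dots,x_T$ tends to $\mathbb E\,\Phi(V)=0$ in probability as $m\to\infty$.

For (b), assign the list to the agents by a fresh uniform permutation in each round. Then $x_k=0$ for all $k$. □

### 3.2 General Norms

We now show that, in the absence of traps, $\nabla\omega$ is close to a well-conditioned linear map. That such a Hessian yields an equivalent Euclidean norm is a classical idea in the geometry of Banach spaces [3].

**Theorem 1.** *There is an absolute constant $c>0$ such that, for every norm, the following holds for all $T\ge T_0$, where $T_0$ depends only on the norm. For every $x_0$, every distance-generating function and every constant step size, there is an instance with linear $f$ and i.i.d. errors such that, for all sufficiently large $m$,*
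$$\mathrm{err}_T\ge c\sqrt{d/T}\qquad\text{with probability at least }9/10.$$

*Proof.* Let $\tau=d/1024$ and $\lambda=\sqrt{\tau/(40T)}$. Multiplying $\omega$ and $\alpha$ by the same number does not change (3), so we may assume $\alpha=4\lambda$. Then $\tau=10\lambda\alpha T$. By Lemmas 2 and 3, it suffices to derive a contradiction from (4) and the absence of a $\lambda$-trap. The constants in $O(\cdot)$ below depend only on the norm, and $\lambda$ is small because $T\ge T_0$.

We first claim that every finitely valued $V$ with $\mathbb E\,\Phi(V)=0$ satisfies
$$\|\mathbb EV\|_*\le\mathbb E\|V\|_*^2+4\lambda^2.\tag{5}$$
If $\mathbb E\|V\|_*^2\le4\lambda^2$, this holds because $V$ is not a trap. Otherwise, keep $V$ with probability $p=4\lambda^2/\mathbb E\|V\|_*^2$, and replace it by $0$ with the remaining probability. The result is not a trap, so $p\|\mathbb EV\|_*<4\lambda^2$, and (5) follows.

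For a unit vector $b$ and $y\in X$, define
$$\psi_b(y)=\sup\big\{\mathbb E\big[\langle V,b\rangle-\|V\|_*^2\big]:\ V\text{ finitely valued},\ \mathbb E\,\Phi(V)=y\big\}.$$
This function is concave, since distributions can be mixed. It is finite, since $\psi_b\le1/4$ and $\Phi$ maps onto $X$. By (5), $\psi_b(0)\le4\lambda^2$. Let $a_b$ be a supergradient of $\psi_b$ at the interior point $0$. Taking $V$ constant, we get
$$\langle v,b\rangle-\|v\|_*^2\le4\lambda^2+\langle a_b,\Phi(v)\rangle\qquad\text{for all }v.\tag{6}$$
We apply (6) first to a vector $v$ with $\langle v,b\rangle=\|v\|_*=1/2$, and then to $v=\nabla\omega(y)$ with $y\in\frac18U$. In view of (4), this yields
$$\tfrac18-2\lambda^2\le\|a_b\|_*\le64\tau+512\tau^2+32\lambda^2.\tag{7}$$

It remains to approximate $b\mapsto a_b$ by a symmetric matrix. For $y\in\lambda U$, let $t=\|\nabla\omega(y)\|_*$. Maximizing (6) over $b$ gives $t-t^2\le O(\lambda)$, so $t\ne1/2$. Since $t$ is continuous in $y$ and vanishes at $0$, we have $t<1/2$, and hence $t=O(\lambda)$. Using (6) again, we find
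$$F_b(y):=\langle\nabla\omega(y),b\rangle-\langle a_b,y\rangle\le O(\lambda^2)\qquad\text{on }\lambda U.$$
The sum $F_b+F_{-b}$ is linear, so its upper bound on $\lambda U$ also bounds its absolute value. Writing $F_b=(F_b+F_{-b})-F_{-b}$, we conclude that $|F_b|=O(\lambda^2)$ on $\lambda U$.

Fix a smooth probability density $q$ supported in the interior of $U$. Let $A$ be the Hessian at $0$ of the smooth convex function $x\mapsto\int\omega(x+\lambda z)q(z)\,dz$. Then $A$ is symmetric and positive semidefinite, and
$$Ab-a_b=-\frac1\lambda\int F_b(\lambda z)\nabla q(z)\,dz=O(\lambda)$$
uniformly over unit vectors $b$. By (7), $A$ is invertible, and (1) gives
$$d^2\le8(64\tau+512\tau^2)+O(\lambda)=\frac d2+\frac{d^2}{256}+O(\lambda).$$
Since $d\ge1$, this is false for small $\lambda$. □

### 3.3 The $\ell_1$ Ball

For the $\ell_1$ norm, a direct construction works for every horizon. It uses only the following property.

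**Assumption 3** *There are vectors $e_1,\dots,e_s$ of dual norm 1 such that $\|\sum_j\pm e_j\|_*\le1$ for all choices of signs.*

This holds with $s=n$ for the $\ell_1$ norm. It also holds for the nuclear norm on $s\times s$ matrices.

**Lemma 4.** *Let Assumption 3 hold and let $R>0$. Then there is a finitely valued $V$ such that*
$$\|V-\mathbb EV\|_*\le R,\qquad R/4\le\|\mathbb EV\|_*\le2R,\qquad\|\mathbb E\,\Phi(V)\|\le4/s.$$

*Proof.* Let $\xi_1,\dots,\xi_s$ be independent uniform signs. For $t\in[0,s]$, put
$$S_t=\sum_{j=1}^s\min\{1,(t-j+1)_+\}\,\xi_je_j,\qquad G_t(w)=\mathbb E\,G(w+RS_t).$$
Then $\|S_t\|_*\le1$. The function $G_t(w)$ is jointly continuous and is convex in $w$, with gradient $\mathbb E\,\Phi(w+RS_t)$. We look for $V$ of the form $w+RS_t$. If some $G_t$ has a global minimizer on the sphere $\|w\|_*=R/4$, we are done. Assume that this never happens.

Let $I$ be the set of $t$ for which $G_t$ has a global minimizer $w_t$ with $\|w_t\|_*\le R/4$. This set contains $0$, and it is closed by compactness. For $t\in I$, the values of $G_t$ on the sphere strictly exceed $G_t(w_t)$. This inequality persists when $G_t$ is replaced by $G_{t'}$ with $t'$ near $t$, and convexity then places a global minimizer of $G_{t'}$ inside the ball. Thus $I$ is also relatively open, and $I=[0,s]$.

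We have $\min G_0=0$ and $\min G_s\le G_s(0)\le2R$. Hence some integer $j$ satisfies $\min G_j\le\min G_{j-1}+2R/s$. Since
$$G_j(w_j)=\tfrac12\big[G_{j-1}(w_j+Re_j)+G_{j-1}(w_j-Re_j)\big],$$
one of the points $w'=w_j\pm Re_j$ satisfies $G_{j-1}(w')\le\min G_{j-1}+2R/s$. Its dual norm lies between $3R/4$ and $5R/4$.

As in Ekeland's variational principle [6], let $w$ minimize $G_{j-1}(w)+(4/s)\|w-w'\|_*$. Then $\|w-w'\|_*\le R/2$ and $\|\nabla G_{j-1}(w)\|\le4/s$. The vector $V=w+RS_{j-1}$ has the required properties. □

**Theorem 2.** *There are absolute constants $c,C>0$ with the following property. Let Assumption 3 hold, let $T\ge1$, and let $m\ge Cns^2T$. For every $x_0$, every distance-generating function and every constant step size, there is an instance with linear $f$, whose errors sum to zero in every round, such that surely*
$$\mathrm{err}_T\ge c\min\{1,\,s^{1/4}/\sqrt T\}.$$
*For all sufficiently large $m$, the same bound holds with i.i.d. errors, with probability at least $9/10$.*

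*Proof.* Take $C=2\cdot10^{10}$ and $p_0=10^{-6}\min\{1,\sqrt s/T\}$. Let $N$ be the largest multiple of $s$ not exceeding $p_0m$, and let $p=N/m$. Then $p_0/2\le p\le p_0$ and $N\ge10^4ns^2$. Put
$$\lambda=\sqrt p/64,\qquad R=\alpha/\sqrt{40p},\qquad\tau=10\lambda\alpha T.$$
We have $\tau/R\le pT\le\sqrt s/3200$. By Lemmas 2 and 3, it suffices to assume (4) and to construct a $\lambda$-trap that is uniform on a list of $m$ vectors.

Take $V$ from Lemma 4, and draw independent samples $v^1,\dots,v^N$ of it. Let $\bar v$ and $\bar y$ be the averages of the $v^i$ and of the $\Phi(v^i)$. John's theorem and $\|\Phi\|\le2$ give
$$\mathbb E\|\bar y-\mathbb E\,\Phi(V)\|\le2\sqrt{n/N}\le1/(50s).$$
For a unit vector $b$ with $\langle\mathbb EV,b\rangle=\|\mathbb EV\|_*$, we have $\mathbb E|\langle\bar v-\mathbb EV,b\rangle|\le R/\sqrt N\le R/100$. By Markov's inequality, we can fix a sample with
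$$\|\bar y\|\le5/s,\qquad\|\bar v\|_*\ge R/5,\qquad\|v^i\|_*\le3R\ \text{ for all }i.$$

Let $y=-(s/40)\bar y$, which lies in $\frac18U$. Append $40N/s$ copies of $\nabla\omega(y)$ to the list, and then append zeros until it has $m$ entries. This is possible because $41N\le m$. By construction, $\sum_{i=1}^m\Phi(v^i)=0$. By (4),
$$\Big\|\frac1m\sum_{i=1}^mv^i\Big\|_*\ge p\Big(\frac R5-\frac{320\tau}s\Big)\ge\frac{pR}{10}\ge\lambda\alpha,$$
$$\frac1m\sum_{i=1}^m\|v^i\|_*^2\le p\Big(9R^2+\frac{2560\tau^2}s\Big)\le10pR^2=\frac{\alpha^2}4.$$
The list is therefore a $\lambda$-trap. □

When the errors sum to zero, a method that averaged the agents' subgradients would see no noise at all. The trap is caused by averaging after the Bregman step.

## 4 Diminishing Step Sizes and Separate Convexity

In Section 3 the function $\omega$ could depend on $T$, and the network grew with $T$. We now fix $\omega$ and obtain bounds on networks whose size does not depend on $T$. We use the following condition throughout this section.

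**Assumption 4** *The function $\omega$ has a Lipschitz continuous Hessian in a neighborhood of $x_0$.*

For example, the function $\|x\|_p^2$ with $1<p\le2$ satisfies it whenever $x_0$ has no zero coordinate.

### 4.1 Geometric Estimates

Let $A=\nabla^2\omega(0)$, which is positive definite by strong convexity.

**Lemma 5.** *Let Assumptions 2 and 4 hold, and let $\rho U\subseteq X$. Then $\omega(x)\ge(2\ln2-1)\langle Ax,x\rangle$ for all $x\in\rho U$.*

*Proof.* Let $\|y\|=\rho$ and $\phi(t)=\omega(ty)$. The function
$$D(t)=B(-y,ty)-\omega(-y)=(1+t)\phi'(t)-\phi(t)$$
is convex, with $D(0)=0$ and $D'(0)=\langle Ay,y\rangle$. Thus $D(t)\ge t\langle Ay,y\rangle$. The derivative of $\phi(t)/(1+t)$ is $D(t)/(1+t)^2$. Integration gives, for $0\le t\le1$,
$$\phi(t)\ge\big[(1+t)\ln(1+t)-t\big]\langle Ay,y\rangle=t^2\langle Ay,y\rangle\int_0^1\frac{1-u}{1+tu}\,du.$$
The integral is smallest at $t=1$, where it equals $2\ln2-1$. □

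This lemma has a consequence for every number of agents. After the step size is tuned, descent estimates such as Lemma 5 of [12] depend on $\omega$ through the ratio $\max_{y\in X}B(y,x_0)/\sigma$. If $x_0$ is the center of the ball, our lemma shows that this ratio is at least $(2\ln2-1)\|A\|/\sigma\ge(2\ln2-1)d^2$. A quadratic function achieves $d^2/2$. Under Assumptions 2 and 4, the ratio therefore improves on the Euclidean one by a factor less than $1.3$.

To bound the error itself, we measure the nonlinearity of the Bregman step by
$$K=\sup_{v\ne0}\frac{\|v-A\Phi(v)\|_*}{\|v\|_*^2}.$$
Near $0$, the map $\Phi$ is the inverse of $\nabla\omega$. It has a Lipschitz derivative there, equal to $A^{-1}$ at $0$. Since $\Phi$ is also bounded, $K$ is finite.

**Lemma 6.** *Let Assumption 4 hold, let $\|z\|\le1/4$, and let $\Theta$ be the maximum of $\omega$ over $z+\frac18U$. Then $K\Theta\ge2^{-12}d$. If Assumption 2 also holds, then $K\Theta\ge2^{-12}d^2$.*

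*Proof.* Let $\kappa=1/\|A^{-1}\|$. Choose a unit vector $b$ with $\|Ab\|_*=\kappa$, and choose $v$ with $\langle v,b\rangle=\|v\|_*=4\kappa$. Since $\|\Phi(v)\|\le2$, we have $\langle v-A\Phi(v),b\rangle\ge2\kappa$. Hence $K\ge\|A^{-1}\|/8$, and (1) gives
$$d^2\le8K\|A\|.\tag{8}$$

For $y\in z+\frac1{16}U$, convexity gives $\|\nabla\omega(y)\|_*\le16\Theta$, as in Lemma 2. The definition of $K$, applied to $v=\nabla\omega(y)$, then gives $\|Ay\|_*\le16\Theta+256K\Theta^2$. Using this at the points $z\pm h$ with $\|h\|=1/16$, we obtain $\|A\|\le2^8\Theta+2^{12}K\Theta^2$. By (8),
$$d^2\le2^{11}K\Theta+2^{15}(K\Theta)^2.$$
Since $d\ge1$, this implies $K\Theta\ge2^{-12}d$.

Under Assumption 2, we apply Lemma 5 with $\rho=1/2$ at the points $z\pm h$ with $\|h\|=1/8$. Averaging the two inequalities gives $\Theta\ge\langle Ah,h\rangle/3$. Thus $\|A\|\le192\,\Theta$, and (8) gives the second claim. □

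### 4.2 The Lower Bound

For $a>0$, we call step sizes *$a$-admissible* for the horizon $T$ if
$$a\ge\alpha_0\ge\dots\ge\alpha_{T-1}>0,\qquad\sum_{k<T}\alpha_k\le a\sqrt T.$$
For a suitable $a$, this includes any fixed multiple of $1/\sqrt T$ or of $1/\sqrt{k+1}$, and any nonincreasing square-summable sequence.

**Theorem 3.** *There is an absolute constant $c>0$ with the following property. Fix a norm, a point $x_0$, a function $\omega$ satisfying Assumption 4, and $a>0$. There are $m_0$ and $T_0$ such that, for all $m\ge m_0$, all $T\ge T_0$ and all $a$-admissible step sizes, some instance with errors independent across agents and rounds satisfies the following with probability at least $9/10$:*

*(a) $\mathrm{err}_T\ge c\sqrt{d/T}$.*

*(b) If Assumption 2 holds, then $\mathrm{err}_T\ge c\,d/\sqrt T$.*

*Proof.* We first construct the cost. Choose $v\ne0$ such that $w=v-A\Phi(v)$ satisfies $\|w\|_*\ge K\|v\|_*^2/2$. Put $\hat w=w/\|w\|_*$, and choose $z$ with $\|z\|=\langle\hat w,z\rangle=1/4$. Let $\Theta$ be as in Lemma 6, and let it be attained at $y\in z+\frac18U$. Since $\Theta>0$, we have $\nabla\omega(y)\ne0$. Choose a unit vector $e$ with $\langle\nabla\omega(y),e\rangle=\|\nabla\omega(y)\|_*$, and let $b=y+e/16$. Then $\|b\|\le7/16$ and $\langle\hat w,b\rangle\ge1/16$. Every $x\in X$ with $\omega(x)\le\Theta$ satisfies $\langle\nabla\omega(y),x-y\rangle\le0$, and therefore $\|x-b\|\ge1/16$.

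Define
$$\lambda=\sqrt{\frac{K\Theta}{40T}},\qquad f(x)=\lambda\max\Big\{\frac1{16}-\langle\hat w,x\rangle,\ \frac{\|x-b\|}8\Big\}.$$
The function $f$ is convex and $\lambda$-Lipschitz, with $\lambda\le1$ for large $T$. Its minimum is $f(b)=0$. Near $0$ it is affine, with gradient $-\lambda\hat w$. On the convex set $\{\omega\le\Theta\}$ we have $f\ge\lambda/128$. By Lemma 6, both claims follow once we show that, with probability at least $9/10$,
$$\omega(x_k)\le\Theta\qquad\text{for all }k\le T.\tag{9}$$

We next construct the errors. The step sizes are nonincreasing, so the rounds $k<T$ with $\alpha_k\ge2\lambda/K$ form an initial segment $k<\ell$. For $k\ge\ell$, let the errors vanish. For $k<\ell$, put
$$\pi_k=\frac{\lambda\alpha_k}{\|w\|_*},\qquad\varepsilon_k^i=-\frac{(\xi_k^i-\pi_k)\,v}{\alpha_k},$$
where the $\xi_k^i$ are independent Bernoulli variables with means $\pi_k$. In the rest of the proof, $C$ denotes constants that depend only on the norm, $x_0$, $\omega$ and $a$. Admissibility gives
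$$\pi_k\le C/\sqrt T,\qquad\sum_{k<\ell}\pi_k\le C.\tag{10}$$
In particular, $\pi_k\le1$ for large $T$. The errors have mean zero, and
$$\mathbb E\|\varepsilon_k^i\|_*^2\le\frac{\pi_k\|v\|_*^2}{\alpha_k^2}\le\frac{2\lambda}{K\alpha_k}\le1.$$

We now show that these errors hold the iterates near $0$. Choose $\delta>0$, independent of $m$ and $T$, such that $f$ is affine in a neighborhood of $\delta U$ and $\|\nabla\omega\|_*\le\Theta/20$ on $\delta U$. We also require $\nabla\omega(\delta U)$ to lie in an open ball about $0$ on which $\Phi$ has a Lipschitz derivative.

Suppose that $k<\ell$, $\|x_k\|\le\delta$ and $\chi_k=1$. Write $\theta_k=\nabla\omega(x_k)$ and $u_k=-\pi_kA\Phi(v)$. Then
$$-\alpha_k(g_k+\varepsilon_k^i)=\pi_kw+(\xi_k^i-\pi_k)v=u_k+\xi_k^iv.$$
With $\hat\pi_k=\frac1m\sum_i\xi_k^i$, it follows that
$$x_{k+1}=\Phi(\theta_k+u_k)+\hat\pi_kD_k,\qquad D_k=\Phi(\theta_k+u_k+v)-\Phi(\theta_k+u_k).$$
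For large $T$, the local smoothness and the global Lipschitz continuity of $\Phi$ give
$$\|\Phi(\theta_k+u_k)-x_k+\pi_k\Phi(v)\|\le C\pi_k(\|x_k\|+\pi_k),\qquad\|D_k-\Phi(v)\|\le C(\|x_k\|+\pi_k).$$
The two terms $\pi_k\Phi(v)$ cancel, and we obtain
$$\|x_{k+1}-x_k-\chi_k(\hat\pi_k-\pi_k)D_k\|\le C\pi_k(\|x_k\|+\pi_k).\tag{11}$$
This inequality also holds when $\chi_k=0$.

Let $\ell'$ be the smaller of $\ell$ and the first $k$ with $\|x_k\|>\delta$. The partial sums of $\chi_k(\hat\pi_k-\pi_k)D_k$ over $k<\ell'$ form a martingale. Its second moment is at most $C/m$, by (10) and the boundedness of $D_k$. By Doob's inequality, its norm stays below $C/\sqrt m$ with probability at least $9/10$. On this event, (10) and (11) give
$$\|x_k\|\le\frac C{\sqrt m}+\frac C{\sqrt T}+C\sum_{j<k}\pi_j\|x_j\|\qquad\text{for }k\le\ell'.$$
Gronwall's inequality yields $\|x_k\|\le C(m^{-1/2}+T^{-1/2})$, which is at most $\delta$ when $m_0$ and $T_0$ are large. Hence $\ell'=\ell$, and $\|x_k\|\le\delta$ for all $k\le\ell$.

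For $k\le\ell$, we therefore have $\omega(x_k)\le2\|\nabla\omega(x_k)\|_*\le\Theta$. For $\ell\le k\le T$, Lemma 1 gives
$$\omega(x_k)\le10\Big(\frac\Theta{20}+\frac{2\lambda^2T}K\Big)=\Theta.$$
This proves (9). □

## 5 Matching Upper Bounds

We return to the original coordinates, so that $X=U$, and we take $\chi_k\equiv1$. On the $\ell_1$ ball we use functions of the form
$$\omega_h(x)=\sum_{j=1}^n\int_0^{x_j}h^{-1}(u)\,du,\qquad\text{with}\quad h_1(t)=\frac t{\sqrt n}+t|t|\quad\text{or}\quad h_2(t)=\frac{\sinh t}n.$$
The first is a regularized multiple of $\sum_j|x_j|^{3/2}$. The second is the hyperbolic entropy of Ghai, Hazan and Singer [7]. The following lemma takes the place of Assumption 2.

**Lemma 7.** *Let $X$ be the $\ell_1$ ball and let $\omega=\omega_h$. Put $L=\sqrt n$ if $h=h_1$, and $L=4m$ if $h=h_2$. Then, for all $z\in X$,*
$$B(z,x_{k+1})\le\frac1m\sum_{i=1}^m\Big[B(z,x_{k+1}^i)+8L\alpha_k^2\|g_k+\varepsilon_k^i\|_*^2\Big].\tag{12}$$

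*Proof.* Let $t_1,\dots,t_m$ be real numbers with mean $\bar t$ and variance $Q=\frac1m\sum_i(t_i-\bar t)^2$. Let $\hat t=h^{-1}(\frac1m\sum_ih(t_i))$, which lies between the smallest and the largest $t_i$. We claim that
$$|\hat t-\bar t|\le LQ.\tag{13}$$
The derivative of $h_1$ is 2-Lipschitz, so $|h_1(\hat t)-h_1(\bar t)|\le Q$. Since $h_1'\ge1/\sqrt n$, the claim follows for $h_1$.

For $h_2$, let $r=\max_i|t_i-\bar t|$. If $r>1$, then $|\hat t-\bar t|\le r^2\le mQ$. If $r\le1$, we use the fact that $\cosh t$ is within a factor $e$ of $\cosh\bar t$ on $[\bar t-1,\bar t+1]$. Taylor's formula gives $|\sinh\hat t-\sinh\bar t|\le(e/2)Q\cosh\bar t$, and so $|\hat t-\bar t|\le(e^2/2)Q\le4Q$. This proves (13).

Now let $\theta=\nabla\omega(x_k)$, $\theta^i=\nabla\omega(x_{k+1}^i)$ and $v^i=-\alpha_k(g_k+\varepsilon_k^i)$. By the optimality conditions, $\theta^i$ is obtained by soft-thresholding $\theta+v^i$ at the smallest level that makes $x_{k+1}^i$ feasible. At level $\|v^i\|_\infty$, each thresholded coordinate has absolute value at most $|\theta_j|$, so this level is feasible. Hence $\|\theta^i-\theta\|_\infty\le2\|v^i\|_\infty$. Applying (13) in each coordinate gives
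$$\Big\|\nabla\omega(x_{k+1})-\frac1m\sum_i\theta^i\Big\|_\infty\le\frac{4L}m\sum_i\|v^i\|_\infty^2.$$
Finally, averaging (2) with $x=x_{k+1}$ and $y=x_{k+1}^i$ gives
$$B(z,x_{k+1})\le\frac1m\sum_iB(z,x_{k+1}^i)+\Big\langle\frac1m\sum_i\theta^i-\nabla\omega(x_{k+1}),\,z-x_{k+1}\Big\rangle.$$
Since $\|z-x_{k+1}\|_1\le2$, inequality (12) follows. □

**Theorem 4.** *Let Assumption 1 hold, let $\chi_k\equiv1$, and let $\bar x=\frac1T\sum_{k<T}x_k$. For a suitable constant step size that does not depend on the instance, the following bounds hold for all $m$ and $T$.*

*(a) For every norm, a quadratic $\omega$ gives $\mathbb Ef(\bar x)-f^*\le4d/\sqrt T$.*

*(b) On the $\ell_1$ ball, $\omega_{h_1}$ gives $\mathbb Ef(\bar x)-f^*\le25\,n^{1/4}/\sqrt T$.*

*(c) On the $\ell_1$ ball, $\omega_{h_2}$ gives $\mathbb Ef(\bar x)-f^*\le46\sqrt{m\ln(3n)/T}$.*

*Proof.* The standard estimate for a Bregman step [8] states that, for $z\in X$,
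$$B(z,x_{k+1}^i)\le B(z,x_k)-\alpha\langle g_k+\varepsilon_k^i,x_k-z\rangle+\frac{\alpha^2}{2\sigma}\|g_k+\varepsilon_k^i\|_*^2.$$
Suppose that (12) holds and that $B\le\Omega$ on $X\times X$. We take $z$ optimal, use $\mathbb E\|g_k+\varepsilon_k^i\|_*^2\le4$, and sum over $k$. With $M=32L+2/\sigma$ and $\alpha=\sqrt{\Omega/(MT)}$, this gives
$$\mathbb Ef(\bar x)-f^*\le\frac\Omega{\alpha T}+M\alpha=2\sqrt{\Omega M/T}.$$

For (a), take $\omega(x)=\frac12\langle Ax,x\rangle$, with $A$ as in the definition of $d$. Then $\sigma=1$ and $\Omega=2d^2$. Assumption 2 holds, so (12) holds with $L=0$.

For (b) and (c), write $\theta=\nabla\omega_h(x)$ for $x\in X$. The Cauchy–Schwarz inequality gives
$$\langle\nabla^2\omega_h(x)u,u\rangle=\sum_j\frac{u_j^2}{h'(\theta_j)}\ge\frac{\|u\|_1^2}{\sum_jh'(\theta_j)}.$$
Also, $B(y,x)\le\langle\nabla\omega_h(y)-\nabla\omega_h(x),y-x\rangle\le4h^{-1}(1)$.

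For $h_1$, we have $\sum_j\theta_j^2\le\|x\|_1\le1$, so $\sum_jh_1'(\theta_j)\le3\sqrt n$. We may thus take $\Omega=4$ and $M=38\sqrt n$. For $h_2$, we have $h_2'(\theta_j)\le1/n+|x_j|$, so $\sum_jh_2'(\theta_j)\le2$. We may thus take $\Omega=4\ln(3n)$ and $M=132m$. □

Part (a) shows that Theorem 3(b) is sharp for every norm. Part (b) shows that Theorems 1, 2 and 3(a) are sharp on the $\ell_1$ ball.

Part (c) shows that an error of order $n^{1/4}/\sqrt T$ cannot be forced for all distances unless $m$ is at least of order $\sqrt n/\log n$. Large networks are therefore essential to the lower bounds. So is the second-moment form of Assumption 1. If $\|\varepsilon_k^i\|_\infty\le1$ surely and $\alpha\le1/8$, only the case $r\le1$ occurs in Lemma 7, and $h_2$ satisfies (12) with $L=4$.

## 6 Conclusion

We bounded what a Bregman distance can achieve on a norm ball when many agents average their decision variables under errors of bounded variance. With constant steps and a large horizon, no distance gives an error below order $\sqrt{d/T}$ for all network sizes, and this is attained on the $\ell_1$ ball. Smooth distances that satisfy the convexity assumption of [12] give no gain in order over a quadratic one, for the step sizes of Section 4. These limits belong to the algorithm and not to the problem. They can be avoided by averaging dual variables, or by representing the $\ell_1$ ball as the image of a simplex in $\mathbb R^{2n}$.

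Two questions remain open. We have not determined the optimal joint dependence on $m$ and $n$ for networks of intermediate size. Our lower bounds also do not cover general non-monotone or adaptively chosen step sizes.
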